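# The Price of Pathwise Optimality in Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar Gaussian parameter observed in Gaussian noise through measured gains. Yilmaz, Moustakides and Wang found a joint detector and estimator that meets a cost level $C$ and is fastest for every gain sequence, among schemes that stop on the basis of the gains alone. We determine how much of this property survives when stopping may use all the data and randomization. For nontrivial $C$, no scheme of cost $C$ is within a finite factor of the best expected delay on every gain sequence. Allowing cost $\lambda C$, we find the exact trade-off, as $C\to0$, between $\lambda$ and the delay factors under the two hypotheses. Under the alternative, the best factor is of order $(C\log\frac1C)^{-1/2}$ for $1<\lambda<2$ and stays bounded exactly when $\lambda>2$. Under the null, for $\lambda=1+\varepsilon$, it has a finite limit. As $\varepsilon\to0$ this limit behaves as $2e^{1/2-\gamma_{\rm E}}\varepsilon e^{1/(2\varepsilon)}$, where $\gamma_{\rm E}$ is Euler's constant.

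## 1. Introduction

A receiver acquires, one at a time, pairs $(y_t,h_t)$ that obey

$$y_t=xh_t+w_t,\qquad t=1,2,\ldots,$$

where $\{w_t\}$ is noise and $h=\{h_t\}$ is a sequence of channel gains. Under $\mathsf H_0$ we have $x=0$, and under $\mathsf H_1$ the parameter $x$ has a Gaussian density $\varphi$. The receiver must stop, select a hypothesis and, if it selects $\mathsf H_1$, estimate $x$.

Yilmaz, Moustakides and Wang (2013), henceforth YMW, bound a combination of error probabilities and squared error by a level $C$. They prove that it is optimum to stop when the energy $U_t=\sum_{n\le t}h_n^2$ reaches a threshold. Their scheme needs no model for the channel and is fastest on each realization of it. However, following Grambsch (1983) and Fellouris (2012), they admit only stopping times that ignore $\{y_t\}$.

The extensions by Yilmaz, Guo and Wang (2014) and Yilmaz, Li and Wang (2016) keep this restriction. Reinhard, Fauß and Zoubir (2018, 2021) let stopping depend on all the data, but they minimize an average delay under a specified model. Reinhard and Zoubir (2026) survey both lines of work. For two simple hypotheses and constant gain, Doerks, Ekström and Wang (2026) quantify the advantage of data-dependent stopping. These works leave open whether optimality on each realization can be combined, even approximately, with unrestricted stopping.

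To answer this question we compare a single scheme, whose cost is at most $\lambda C$ on all channels, with the best scheme of cost $C$ for the channel that actually occurs. The table gives the smallest worst-case ratio of expected delays. Its first row holds for every nontrivial $C$, and the others refer to $C\to0$ with $\lambda$ fixed.

| Cost $\lambda C$ | Ratio under $\mathsf H_0$ | Ratio under $\mathsf H_1$ |
|---|---|---|
| $\lambda=1$ | infinite | infinite |
| $1<\lambda<2$ | tends to $D^{-1}(\lambda)$ | of order $(C\log\frac1C)^{-1/2}$, with explicit constant |
| $\lambda=2$ | tends to $D^{-1}(2)$ | tends to infinity |
| $\lambda>2$ | tends to $D^{-1}(\lambda)$ | tends to the root $K$ of $K\log\frac K{K-1}=\lambda-1$ |

Here $D$ is the value function of a parameter-free stopping problem, and

$$D^{-1}(1+\varepsilon)\sim2e^{1/2-\gamma_{\rm E}}\,\varepsilon\,e^{1/(2\varepsilon)}\qquad(\varepsilon\to0).$$

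We also find the limiting trade-off when both ratios are prescribed.

The threshold $\lambda=2$ comes from the joint nature of the problem. If the channel enters a long fade at energy of order $1/C$, a fast scheme must spend almost the whole budget on estimation error. If the fade occurs at energy of order $C^{-2}\log\frac1C$, it must spend almost the whole budget on missed detections. A scheme that cannot foresee the channel may meet both fades and pay twice.

**Assumptions:** i) The noise is i.i.d. $\mathcal N(0,1)$ and independent of $x$. Any known noise variance reduces to this case by rescaling $y_t$ and $h_t$. ii) The prior $\varphi$ is $\mathcal N(\mu_x,\sigma_x^2)$ with known parameters, and $\kappa=\sigma_x^{-2}$. iii) We condition on the gains, so a *channel* is any deterministic real sequence with $U_t\to\infty$. iv) Stopping, detection and estimation may use all pairs observed so far, as well as independent randomization.

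We write $\mathsf P_i,\mathsf E_i$ for probability and expectation under $\mathsf H_i$, including the prior when $i=1$. A superscript $h$ indicates the channel. The measure with the parameter fixed at $x$ is $\mathsf Q_x$. Throughout, $Z$ is standard normal, $X$ is uniform on $(0,1)$, and they are independent.

Comparing an online rule with an offline optimum that has fewer resources is an idea of Sleator and Tarjan (1985). The closest work of this kind known to us is Ma and Tzamos (2023). They buy information at prices revealed online, minimize the *sum* of prices and decision loss, and obtain the ratio $e/(e-1)$. Under the hard cost constraint of YMW the answer is quite different, as the table shows.

## 2. Problem formulation

A *scheme* is a triplet $(T,d,\hat x)$ that stops almost surely on every channel, under both hypotheses. We set $\hat x=0$ when $d=0$. For fixed weights $c_0,c_1,c_e>0$, the combined cost of YMW is

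$$\mathscr C(h)=c_0\mathsf P_0^h(d=1)+c_1\mathsf P_1^h(d=0)+c_e\mathsf E_1^h[(\hat x-x)^2].$$

We use the following facts from YMW (Lemmas 1–3). Given data with $U_t=u$ and $\sum_{n\le t}y_nh_n=V$, the posterior of $x$ under $\mathsf H_1$ is Gaussian with mean $\bar x=(V+\mu_x\kappa)/(u+\kappa)$ and variance $1/(u+\kappa)$. The likelihood ratio $\mathsf L$ is strictly increasing and unbounded in $|V+\mu_x\kappa|$. The cost at energy $u$ is minimized by announcing $d=1$ and $\hat x=\bar x$ exactly when $\mathsf L(c_1+c_e\bar x^2)\ge c_0$. The resulting cost $\mathcal B(u)$ is continuous and decreases strictly to $0$.

We assume the level is nontrivial, meaning $0<C<\mathcal B(0)$, and define $\gamma$ by $\mathcal B(\gamma)=C$. The YMW scheme stops when $U_t\ge\gamma$.

The best delay on channel $h$ under $\mathsf H_i$ is

$$N_i(h)=\inf\{\mathsf E_i^h[T]:\ \mathscr C(h)\le C\}.$$

This infimum is unchanged if the cost constraint is imposed on all channels. Indeed, mixing in a long run with small probability makes the constraint on $h$ strict. After any deviation from $h$, the scheme can then sample until $\mathcal B(U_t)$ is below the slack. Thus the optimality of YMW would extend to our class precisely if one scheme of cost $C$ attained $N_i(h)$ for all $h$.

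We call a scheme *$(K_0,K_1)$-competitive* if

$$\mathsf E_i^h[T]\le K_iN_i(h)\qquad\text{for all }h\text{ and }i=0,1,$$

where $K_i=\infty$ imposes no requirement. Our goal is to compute

$$\Lambda_C(K_0,K_1)=\inf\Big\{\sup_h\mathscr C(h)/C:\ \text{the scheme is }(K_0,K_1)\text{-competitive}\Big\}.$$

We also denote by $K_i^*(C,\lambda)$ the infimum of $\sup_h\mathsf E_i^h[T]/N_i(h)$ over schemes whose cost is at most $\lambda C$ on all channels.

## 3. Optimum solution

We proceed in four steps. We eliminate the channel, estimate the benchmark that remains, and analyze the stopping problem that governs detection. We then add the estimation cost and prove matching bounds.

### 3.1. Reduction to the energy scale

Let $V(u)=xu+W(u)$, where $W$ is standard Brownian motion. Let $\mathscr G_u$ be generated by $V$ up to $u$ and by the randomization. A *procedure* consists of a finite $\{\mathscr G_u\}$-stopping time $\tau$ and $\mathscr G_\tau$-measurable outputs $d,\hat x$, with cost defined as before. Measuring time by information in this way is customary; see Lan and DeMets (1983).

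A *partial rule at energy $u$* is a $\mathscr G_u$-measurable rule that either announces $(d,\hat x)$ or abstains at no cost. This is the reject option of Chow (1970). Define

$$p_i(u)=\inf\{\mathsf P_i(\text{abstain}):\ \text{partial rules at energy }u\text{ with cost at most }C\}.$$

Each $p_i$ is nonincreasing and vanishes on $[\gamma,\infty)$.

**Lemma 1.** *In both parts, $i$ ranges over the indices with $K_i<\infty$.*

*(a) If a procedure satisfies $\mathsf P_i(\tau>u)\le K_ip_i(u)$ for all $u\ge0$, then there is a $(K_0,K_1)$-competitive scheme with the same cost on every channel.*

*(b) Suppose a $(K_0,K_1)$-competitive scheme has cost at most $\lambda C$ on every channel. Then for each integer $n$ there is a procedure of cost at most $\lambda C$ with*

$$\mathsf P_i(\tau>u)\le K_ip_i(\lfloor u\rfloor)+C^2,\qquad0\le u\le n.\tag{1}$$

*Proof.* Join the points $(U_t,\sum_{j\le t}y_jh_j)$ by independent Brownian bridges. This produces the process $V$, and its restriction to $[0,U_t]$ is available at time $t$. Conversely, $y_1,\ldots,y_t$ can be generated from this restriction, using artificial noise at the zero gains.

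(a) Stop at $T=\inf\{t:U_t\ge\tau\}$ and announce the outputs of the procedure. Let $T'$ belong to any scheme of cost at most $C$ on $h$. Abstaining on $\{T'>t\}$ gives a partial rule at energy $U_t$. Hence

$$\mathsf P_i^h(T>t)=\mathsf P_i(\tau>U_t)\le K_ip_i(U_t)\le K_i\mathsf P_i^h(T'>t).\tag{2}$$

Summing over $t$ proves (a).

(b) Fix $u$ and $\eta>0$. We claim there is an $m$ such that, whenever a channel has $U_t=u$ for $a\le t\le a'$,

$$\mathsf P_i^h(T>a')\le K_i\Big[p_i(u)+\eta+\frac{a+m}{a'}\Big].\tag{3}$$

Choose a partial rule with abstention probability at most $p_i(u)+\eta$ and cost strictly below $C$. Strictness is obtained by a little additional random abstention. Choose $m$ so that $\mathcal B(m)$ is below the slack.

Let $h'$ agree with $h$ up to time $a'$ and equal $1$ afterwards. On $h'$, apply the partial rule at time $a$. If it abstains, apply the best fixed-energy rule at time $a'+m$. This shows that $N_i(h')\le a+(p_i(u)+\eta)a'+m$. By causality, $a'\mathsf P_i^h(T>a')\le\mathsf E_i^{h'}[T]\le K_iN_i(h')$, which proves (3).

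Now take a channel with gains in $\{0,1\}$ whose energy rests at each of the levels $0,1,\ldots,n$. Make each rest so much longer than the preceding ones that the right side of (3) is at most $K_ip_i(u)+C^2$. Run the scheme on this channel and set $\tau=U_T$. ∎

### 3.2. The benchmark for small cost

Put

$$\ell=\log\frac1C,\qquad\delta=\frac C{2c_1\varphi(0)},\qquad\nu=2\varphi(0)\sqrt{\frac{2C\ell}{c_e}},\qquad q(s)=\mathsf P(Z^2>s).$$

Recall that $q(s)\le e^{-s/2}$, and that $q(s)\sim2e^{-s/2}/\sqrt{2\pi s}$ as $s\to\infty$. We also use

$$\omega(x)=(c_1+c_ex^2)\varphi(x),\qquad\psi(x)=\min\{\varphi(x),\varphi(-x)\}.$$

Announcing $d=0$ on an event $A$ costs $\int\omega(x)\mathsf Q_x(A)\,dx$, and $2\delta\omega(0)=C$.

**Lemma 2.** *Let $C\to0$, with $u$ allowed to depend on $C$.*

*(i) If $Cu/c_e\to r\in(0,\infty)$, then $\limsup p_1(u)\le(1-r)^+$. If moreover $r>1$, then $\limsup p_1(u)/\nu\le r^{-1/2}$.*

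*(ii) If $\delta^2u\to s\in(0,\infty)$, then $\limsup p_0(u)\le q(s)$.*

*(iii) For all $u$, $p_1(u)\ge1-C(u+\kappa)/c_e$.*

*(iv) Uniformly in $u\ge C^{-1/2}$, events $A\in\mathscr G_u$ with $\mathsf P_0(A)=O(C)$ satisfy $\mathsf P_1(A^c)\ge(1-o(1))\,2\varphi(0)\sqrt{2\ell/u}$. Consequently*

$$p_1(u)\ge2\varphi(0)\big[(1-o(1))\sqrt{2\ell/u}-\delta\big].$$

*(v) For fixed $\eta>0$, uniformly in $u\ge0$,*

$$p_0(u)\ge(1-o(1))\,q\big((1+\eta)^2\delta^2u\big)-C/c_0.$$

*(vi) $\gamma\sim2\ell/\delta^2$.*

*Proof.* If $\chi$ is bounded and continuous, then as $w\to0$ and $u\to\infty$ in any manner,

$$\int\chi(x)\mathsf Q_x(|V(u)|\le wu)\,dx=\int_{-w}^w\mathsf E[\chi(v+Z/\sqrt u)]\,dv=2w(\chi(0)+o(1)).\tag{4}$$

Below, $\eta>0$ is arbitrarily small.

(i) With probability $\alpha$, announce $d=1$ and the posterior mean if $|V(u)|>(1+\eta)\sqrt{2\ell u}$. Abstain in all other cases. The cost is at most $\alpha[c_0C^{(1+\eta)^2}+c_e/u]$, which is eventually below $C$ if $\alpha<r$. By (4), the abstention probability is at most $1-\alpha+(1+\eta+o(1))\nu/\sqrt r$. Let $\alpha\uparrow r$ if $r\le1$, and take $\alpha=1$ otherwise.

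(ii) Announce $d=0$ if $|V(u)|\le(1-\eta)\delta u$, and abstain otherwise. By (4) the cost is $(1-\eta+o(1))C$. The abstention probability under $\mathsf H_0$ tends to $q((1-\eta)^2s)$.

(iii) Any announced estimate, including $0$, has posterior squared error at least $1/(u+\kappa)$.

(iv) The measure $\mathsf P_\psi=\int\psi(x)\mathsf Q_x\,dx$ satisfies $\mathsf P_\psi\le\mathsf P_1$. Since $\psi$ is even, its density relative to $\mathsf P_0$ on $\mathscr G_u$ increases with $|V(u)|$. The event $\{|V(u)|>(1-\eta)\sqrt{2\ell u}\}$ has $\mathsf P_0$-probability $C^{(1-\eta)^2+o(1)}$, which eventually exceeds $\mathsf P_0(A)$. The Neyman–Pearson lemma gives

$$\mathsf P_1(A^c)\ge\mathsf P_\psi\big(|V(u)|\le(1-\eta)\sqrt{2\ell u}\big),$$

and (4) yields the first claim. For the second, take $A=\{d=1\}$ and subtract $\mathsf P_1(d=0)\le C/c_1=2\varphi(0)\delta$.

(v) For $u\ge C^{-1/2}$ and small $C$, (4) gives

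$$\mathsf P_\psi(d=0)\le2\varphi(0)\delta<\mathsf P_\psi\big(|V(u)|\le(1+\eta)\delta u\big).$$

By the Neyman–Pearson lemma, $\mathsf P_0(d=0)\le1-q((1+\eta)^2\delta^2u)$. Also $\mathsf P_0(d=1)\le C/c_0$. For smaller $u$, use $p_0(u)\ge p_0(C^{-1/2})\to1$.

(vi) By (iv), $p_1((1-\eta)2\ell/\delta^2)>0$ for small $C$, which bounds $\gamma$ from below. At $u=(1+\eta)2\ell/\delta^2$, announce $d=0$ if $|V(u)|\le(1+\eta)^{-1/4}\delta u$, and otherwise $d=1$ with the posterior mean. The cost is at most

$$c_0C^{\sqrt{1+\eta}}+\big((1+\eta)^{-1/4}+o(1)\big)C+c_e/u<C,$$

which bounds $\gamma$ from above. ∎

### 3.3. The price of detection

If $V$ has drift $x$, the process $s\mapsto\delta V(s/\delta^2)$ has drift $\xi=x/\delta$. This scaling leads to a problem without parameters. Call a stopping time $\rho\le\infty$ *$K$-feasible* if $\mathsf P_0(\rho>s)\le Kq(s)$ for all $s\ge0$. For $K>1$ set

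$$J(\rho)=\frac12\int_{-\infty}^\infty\mathsf Q_\xi(\rho<\infty)\,d\xi,\qquad D(K)=\inf\{J(\rho):\rho\text{ is }K\text{-feasible}\},$$

and put $D(\infty)=1$. We interpret $\rho$ as the time at which $\mathsf H_0$ is accepted.

Barrier rules are known to be extremal in problems with a prescribed stopping distribution; see Beiglböck et al. (2018), and Ekström and Janson (2016) for the related inverse first-passage problem. We need only the following elementary version. Its proof uses a tail ordering of the kind employed by De Masi et al. (2019).

**Lemma 3.** *Let $0<s_1<\cdots<s_m$ and $\beta_j\ge0$. Let $\rho^*$ be the first $s_j$ with $|V(s_j)|\le\beta_j$, or $\infty$ if there is none. If a stopping time $\rho$ satisfies $\mathsf P_0(\rho>s_j)\le\mathsf P_0(\rho^*>s_j)$ for all $j$, then for every $\xi$*

$$\mathsf Q_\xi(\rho\le s_m)+\mathsf Q_{-\xi}(\rho\le s_m)\ge2\mathsf Q_\xi(\rho^*\le s_m).$$

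*Proof.* We show by induction that, for nonnegative nondecreasing $F$,

$$\mathsf E_0[F(|V(s_j)|);\rho>s_j]\le\mathsf E_0[F(|V(s_j)|);\rho^*>s_j].$$

This is clear at $s_0=0$. For $j\ge1$ it suffices to treat $F=\mathbf 1_{(v,\infty)}$ with $v\ge0$.

If $v\le\beta_j$, the right side equals $\mathsf P_0(\rho^*>s_j)$ and the hypothesis applies. If $v>\beta_j$, put $\tilde F(a)=\mathsf P(|a+W(s_j-s_{j-1})|>v)$, which is nondecreasing in $a\ge0$. The left side is at most $\mathsf E_0[\tilde F(|V(s_{j-1})|);\rho>s_{j-1}]$. The right side equals the same expression with $\rho^*$ in place of $\rho$, so the induction hypothesis applies.

Finally take $j=m$ and $F(v)=\cosh(\xi v)e^{-\xi^2s_m/2}$, and pass to complements. ∎

**Lemma 4.** *Let $1<K<\infty$.*

*(a) Every $K$-feasible $\rho$ is $\mathsf Q_\xi$-almost surely finite for $|\xi|<1$.*

*(b) On $(1,\infty)$ the function $D$ is finite, nonincreasing, convex and continuous, and $D(1+)=\infty$.*

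*(c) If stopping times $\rho_C$ satisfy $\limsup_{C\to0}\mathsf P_0(\rho_C>s)\le Kq(s)$ for every $s>0$, then*

$$\liminf_{C\to0}\frac1{2\varphi(0)}\int\varphi(\delta\xi)\mathsf Q_\xi(\rho_C<\infty)\,d\xi\ge D(K).$$

*Proof.* (a) For $\xi^2/2<a<1/2$, a change of measure gives, as $s\to\infty$,

$$\mathsf Q_\xi(\rho>s)\le\mathsf Q_\xi\big(\xi V(s)-\xi^2s/2>as\big)+Ke^{as}q(s)\to0.$$

(b) Let $Kq(s_0)=1$. The first $s\ge s_0$ with $|V(s)|\le s$ is $K$-feasible. It is finite only if $|\xi|\le1+\sup_{s\ge s_0}|W(s)|/s$, and this bound is integrable. Hence $D(K)<\infty$. Monotonicity is clear. Randomizing between two rules proves convexity, and continuity follows.

Integrating $\mathsf Q_\xi(\rho<\infty)=\mathsf E_0[e^{\xi V(\rho)-\xi^2\rho/2}]$ over $\xi$ gives $J(\rho)\ge\mathsf E_0\sqrt{\pi/(2\rho)}$. Feasibility gives $\mathsf P_0(\rho\le s)\ge(1-Kq(s))^+$, which increases to $\mathsf P(Z^2\le s)$ as $K\downarrow1$. Since $\mathsf E|Z|^{-1}=\infty$, we obtain $D(1+)=\infty$.

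(c) Fix $K'>K$ and $\Delta>0$. On the grid $s_j=j\Delta$, choose thresholds successively so that the barrier rule satisfies $\mathsf P_0(\rho^*>j\Delta)=\min\{1,K'q(j\Delta)\}$ for all $j$. For fixed $m$ and small $C$, Lemma 3 applies to $\rho_C$. Since $\psi$ is even and $\psi\le\varphi$, the expression in (c) is at least

$$\frac1{2\varphi(0)}\int\psi(\delta\xi)\mathsf Q_\xi(\rho^*\le m\Delta)\,d\xi.$$

Apply Fatou's lemma and then let $m\to\infty$. The lower limit is at least $J(\rho^*)$.

The function $q(s)=\int_0^\infty(2\pi(s+y))^{-1/2}e^{-(s+y)/2}dy$ is log-convex with $q(0)=1$. Thus $q(s+\Delta)\ge q(s)q(\Delta)$, and $\rho^*$ is $K'/q(\Delta)$-feasible. Let $K'\downarrow K$ and $\Delta\downarrow0$, and use (b). ∎

The next lemma shows how slowly $D$ approaches $1$. Its proof encloses a curved boundary between two lines, in the spirit of the tangent approximation (Lerche, 1986).

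**Lemma 5.** *As $K\to\infty$,*

$$\frac1{2(D(K)-1)}=\log K+\log\log K+\gamma_{\rm E}-\frac12+o(1).$$

*Proof.* **The boundary.** For $r>0$ and $1\le L\le\infty$ define

$$g_\infty(r)=\frac r2-\log r>0,\qquad g_L=\min\{g_\infty,L\},\qquad f_L(r)=rg_L(r).$$

Since $f_\infty'(r)=r-\log r-1\ge0$, each $f_L$ is nondecreasing. For finite $L$ it is Lipschitz, say with constant $a_L$. For large $b$ write $r=b^2/s$ and set

$$\beta(s)=s-b-g_L(r),\qquad\text{so that}\qquad\frac{\beta(s)}s=1-\frac rb-\frac{f_L(r)}{b^2}.$$

Let $\Pi(s)=\mathsf P_0(V(v)>\beta(v)\text{ for all }0<v\le s)$.

For $v<s$ and $r'=b^2/v$, the line through $(v,\beta(v))$ and $(s,\beta(s))$ has intercept

$$-b-\frac{f_L(r')-f_L(r)}{r'-r}.$$

Thus on $(0,s]$ the boundary lies below the line from $(0,-b)$ to $(s,\beta(s))$. For finite $L$ it lies above the corresponding line from $(0,-b-a_L)$. Given $V(s)=\beta(s)+y$ with $y>0$, the path stays above the line with intercept $-a$ with probability $1-e^{-2ay/s}$. Therefore $\Pi(s)\ge I(b)$ and, for finite $L$, $\Pi(s)\le I(b+a_L)$, where

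$$I(a)=\frac{e^{-\beta(s)^2/2s}}{\sqrt{2\pi s}}\int_0^\infty(1-e^{-2ay/s})\,e^{-y\beta(s)/s-y^2/2s}\,dy.\tag{5}$$

Expanding the square gives

$$e^{-\beta(s)^2/2s}=\frac{e^{b-s/2}}r\,e^{g_L(r)-g_\infty(r)-\zeta},\qquad\zeta=\frac{rg_L(r)}b+\frac{rg_L(r)^2}{2b^2}\ge0.\tag{6}$$

By time inversion, $Y(r)=(r/b)W(b^2/r)-r$ is Brownian motion with drift $-1$, and

$$\frac{\beta(s)+W(s)}s=1+\frac1b\Big[Y(r)-\frac{f_L(r)}b\Big].\tag{7}$$

The maximum $M$ of $Y$ is exponential with mean $1/2$. It is attained at a unique time $\Theta$, whose density is $\sqrt{2/(\pi r)}\,e^{-r/2}-q(r)$ (Shepp, 1979). This density equals $\int_r^\infty(2\pi v^3)^{-1/2}e^{-v/2}dv$, so $\Theta$ has the law of $XZ^2$. Using $\mathsf E[X\log X]=-1/4$ and $\mathsf E[Z^2\log Z^2]=2-\gamma_{\rm E}-\log2$, we find

$$2\mathsf E[f_\infty(\Theta)]=\mathsf E[\Theta^2]-2\mathsf E[\Theta\log\Theta]=\gamma_{\rm E}+\log2-\tfrac12.\tag{8}$$

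**Upper bound.** Fix $L<\infty$ and $\eta\in(0,1)$, and define $b>1$ by $2e^b/b=(1-\eta)K$. Combining two one-sided tests as in Sobel and Wald (1949), let

$$\rho=\max\{\rho^+,\rho^-\},\qquad\rho^\pm=\inf\{s>0:\pm V(s)\le\beta(s)\}.$$

For $s\ge3b/2$ and large $b$ we have $\beta(s)/s\ge1/4$. The integral in (5) is then at most $(2a/s)(s/\beta(s))^2$. Hence, uniformly in this range,

$$\frac{\mathsf P_0(\rho>s)}{q(s)}\le\frac{2\Pi(s)}{q(s)}\le(1+o(1))\frac{2e^b}b\Big(\frac s{\beta(s)}\Big)^2e^{g_L(r)-g_\infty(r)}.$$

If $r\le\sqrt b$, then $s/\beta(s)\to1$ and the last exponential is at most $1$. If $r>\sqrt b$, that exponential tends to $0$. For $s<3b/2$ we have $Kq(s)>1$. So $\rho$ is $K$-feasible for large $K$.

Under drift $\xi$, finiteness of $\rho$ requires

$$-\sup_s\frac{\beta(s)+W(s)}s\le\xi\le\sup_s\frac{\beta(s)-W(s)}s,$$

and both suprema are at least $1$. By Fubini's theorem, symmetry and (7),

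$$J(\rho)\le1+\frac1{2b}-\frac1{b^2}\mathsf E\Big[\inf_r\{b(M-Y(r))+f_L(r)\}\Big].$$

For a fixed path of $Y$, the infimum increases to $f_L(\Theta)$ as $b\to\infty$, because the maximizer is unique and $Y(r)\to-\infty$. Thus

$$D(K)\le1+\frac1{2b}-\frac{\mathsf E[f_L(\Theta)]-o(1)}{b^2}.\tag{9}$$

**Lower bound.** Take $L=\infty$ and $2e^b/b=(1+\eta)K$. Uniformly for $s\ge b^{5/3}$, that is, $r\le b^{1/3}$, we have $\zeta\to0$, $\beta(s)/s\to1$ and $b/s\to0$. The integral in (5) with $a=b$ is therefore $(1+o(1))2b/s$. It follows that $2\Pi(s)\ge Kq(s)$ throughout this range, for large $K$.

Let $G\subset[b^{5/3},\infty)$ be finite, and let $\rho_G$ be the first $s\in G$ with $|V(s)|\le\beta(s)$. For $s\in G$, the event defining $\Pi(s)$ and its mirror image are disjoint subsets of $\{\rho_G>s\}$. So $\mathsf P_0(\rho_G>s)\ge Kq(s)$, and Lemma 3 gives $D(K)\ge J(\rho_G)$.

Now $2J(\rho_G)$ is the expected length of

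$$\bigcup_{s\in G}\{\xi:|\xi s+W(s)|<\beta(s)\}.$$

Let $G$ increase to a dense set. The union increases to the union over all $s\ge b^{5/3}$. This is an interval, since its constituents are nonempty and move continuously. By symmetry and (7),

$$D(K)\ge1+\frac1b\mathsf E\Big[\sup_{r\le b^{1/3}}\{Y(r)-f_\infty(r)/b\}\Big].$$

The supremum is nonnegative, and on $\{\Theta\le b^{1/3}\}$ it is at least $M-f_\infty(\Theta)/b$. By the Cauchy–Schwarz inequality, $\mathsf E[M;\Theta>b^{1/3}]=o(1/b)$. Hence

$$D(K)\ge1+\frac1{2b}-\frac{\mathsf E[f_\infty(\Theta)]+o(1)}{b^2}.\tag{10}$$

In (9) and (10) we have $b=\log K+\log\log K-\log2+\log(1\mp\eta)+o(1)$. Subtract $1$, take reciprocals, let $L\to\infty$ and $\eta\to0$, and use (8). ∎

By Lemmas 4 and 5, $D$ is convex, exceeds $1$ and tends to $1$. It is therefore a strictly decreasing bijection of $(1,\infty)$ onto itself.

### 3.4. The optimum trade-off

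We can now state the main result. The required cost splits into a detection term, set by $K_0$, and an estimation term, set by $K_1$.

**Theorem 1.** *Under Assumptions i)–iv), with $c_0,c_1,c_e>0$, fix $K_0\in(1,\infty]$. Then*

$$\lim_{C\to0}\Lambda_C(K_0,K_1)=D(K_0)+\mathcal E$$

*in each of the following cases.*

*(a) $K_1\in(1,\infty)$ is fixed, and $\mathcal E=K_1\log\dfrac{K_1}{K_1-1}$.*

*(b) $K_1=k/\nu$ with $k>0$ fixed. Here $\mathcal E=1-2k/3$ if $k\le1$, and $\mathcal E=1/(3k^2)$ if $k\ge1$.*

*(c) $K_1=\infty$ and $K_0<\infty$, and $\mathcal E=0$.*

*Proof.* Let $R$ be uniform on $[1-1/K_1,1]$ in case (a), let $R=\max\{1,k^2/X^2\}$ in case (b), and let $R=\infty$ in case (c). In each case $\mathcal E=\mathsf E[1/R]$.

**Lower bound.** Suppose that competitive schemes of cost at most $\lambda C$ exist along a sequence $C\to0$. Take the procedures of Lemma 1(b) with $n=\lceil\gamma\rceil$. The posterior variance at stopping is $1/(\tau+\kappa)$, so

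$$\lambda\ge\frac{c_1}C\mathsf P_1(d=0)+\mathsf E_1[1/R_C],\qquad R_C=\frac{C(\tau+\kappa)}{c_e}.\tag{11}$$

By (1) and Lemma 2(i), $\limsup\mathsf P_1(R_C>r)\le\mathsf P(R>r)$ for all positive $r\ne1$. Since $\mathsf E_1[1/R_C]=\int_0^\infty\mathsf P_1(R_C\le r)r^{-2}dr$, Fatou's lemma gives $\liminf\mathsf E_1[1/R_C]\ge\mathcal E$.

If $K_0<\infty$, let $\rho_C=\delta^2\tau$ on $\{d=0\}$ and $\rho_C=\infty$ otherwise. This is a stopping time of the rescaled process, and for fixed $s$ and small $C$,

$$\mathsf P_0(\rho_C>s)\le K_0p_0(\lfloor s/\delta^2\rfloor)+C^2+\lambda C/c_0.$$

By Lemma 2(ii), Lemma 4(c) applies. The expression in Lemma 4(c) is exactly the first term on the right of (11), whose lower limit is therefore at least $D(K_0)$.

If $K_0=\infty$, then $K_1<\infty$, and (1) gives $\mathsf P_1(\tau>n)\le C^2$. Apply Lemma 2(iv) to $A=\{\tau\le n,d=1\}$ and use Lemma 2(vi). This yields

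$$\mathsf P_1(d=0)\ge(1-o(1))2\varphi(0)\delta-C^2=(1-o(1))C/c_1.$$

In all cases, $\lambda\ge D(K_0)+\mathcal E$.

**Construction.** Fix a small $\eta>0$, with $1+\eta<K_1$ in case (a). Choose $K'\in(1,K_0)$ and a $K'$-feasible $\rho$ with $J(\rho)\le D(K_0)+\eta$. Draw $R$ independently of the data and put

$$\theta=(1+\eta)\delta,\qquad z=(1+\eta)\sqrt{2\ell},\qquad\bar u=\frac{2\ell}{(1+2\eta)^2\delta^2},\qquad S=(1-\eta)\frac{c_e}C\min\{R,1/\eta\}.$$

Apply $\rho$ to the process $s\mapsto\theta V(s/\theta^2)$ and define

$$\tau_0=\rho/\theta^2,\qquad\tau_1=\inf\{u\ge S:|V(u)|\ge z\sqrt u\},\qquad\tau=\min\{\tau_0,\tau_1,\bar u\}.$$

If $\tau=\tau_1$, announce $d=1$ and the posterior mean. Otherwise announce $d=0$.

Let $A_u=\{\tau_0>u,\ |V(u)|<z\sqrt u\}$. For $\chi\in\{\varphi,\omega\}$ we claim that, uniformly in $C^{-1/2}\le u\le\bar u$,

$$\int\chi(x)\mathsf Q_x(A_u)\,dx\le(1+\eta+o(1))\,2\chi(0)\big(\sqrt{2\ell/u}-\delta\big).\tag{12}$$

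To see this, put $w=z/\sqrt u$ and split the integral into three parts.

- The range $\theta<|x|\le w$ contributes at most $2\chi(0)(w-\theta)+o(w)$.
- The range $|x|>w$ contributes at most $2\|\chi\|_\infty\int_0^\infty\mathsf P(Z>y\sqrt u)\,dy=O(w/z)$.
- The range $|x|\le\theta$ contributes at most $\theta\|\chi\|_\infty\int_{-1}^1\mathsf Q_\xi(\rho>\theta^2u)\,d\xi$. If $\theta^2u\le z$, then $\theta\le w/\sqrt z$. Otherwise the last integral tends to $0$ by Lemma 4(a). Either way the contribution is $o(w)$.

Since $w\ge(1+2\eta)\theta$, every $o(w)$ term is $o(w-\theta)$, and (12) follows.

**Cost.** There are four contributions.

- *False alarms.* Cover $[1,\bar u]$ by $O(\ell)$ intervals $[v,(1+\eta)v]$. On each, the $\mathsf P_0$-probability that $|V(u)|$ reaches $z\sqrt u$ is at most $2e^{-z^2/(2(1+\eta))}=2C^{1+\eta}$. Since $S\ge1$ for small $C$, false alarms cost $o(C)$.
- *Acceptance at $\tau_0$.* This costs at most $\theta\int\omega(\theta\xi)\mathsf Q_\xi(\rho<\infty)\,d\xi$, which is $(1+\eta+o(1))J(\rho)C$ by dominated convergence.
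- *Acceptance forced at $\bar u$.* For small $C$ we have $S\le\bar u$, so this event lies in $A_{\bar u}$. By (12) it costs at most $(2\eta(1+\eta)+o(1))C$.
- *Estimation on $\{d=1\}$.* Here $\tau\ge S$, so the cost is at most $c_e\mathsf E[1/S]\le C(\mathcal E+\eta)/(1-\eta)$.

The total is at most $(D(K_0)+\mathcal E+O(\eta)+o(1))C$.

**Delay.** We verify the hypothesis of Lemma 1(a) for small $C$. Only $u<\bar u$ matters.

Under $\mathsf H_0$ we have $\mathsf P_0(\tau>u)\le K'q(\theta^2u)$. Moreover $q(\theta^2\bar u)=C^{(1+\eta)^2/(1+2\eta)^2+o(1)}\gg C$. Lemma 2(v) and $K'<K_0$ therefore give $\mathsf P_0(\tau>u)\le K_0p_0(u)$.

Under $\mathsf H_1$, in cases (a) and (b), we use

$$\mathsf P_1(\tau>u)\le\mathsf P(S>u)+\mathsf P_1(A_u).$$

Put $r=Cu/c_e$, and let $r_1$ be the upper end of the range of $CS/c_e$. Let $r_0=(1-1/K_1)/2$ in case (a) and $r_0=1-\eta$ in case (b).

If $r\le r_0$, Lemma 2(iii) gives $K_1p_1(u)\ge1$.

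If $r\ge r_1$, then $\mathsf P(S>u)=0$. By (12) and Lemma 2(iv),

$$\mathsf P_1(A_u)\le(1+\eta+o(1))p_1(u)\le K_1p_1(u).$$

If $r_0<r<r_1$, then $\mathsf P_1(A_u)=o(1)$ uniformly, by (12). In case (a), using Lemma 2(iii),

$$\mathsf P(S>u)\le K_1(1-r)-K_1\eta r_0,\qquad K_1p_1(u)\ge K_1(1-r)-o(1).$$

In case (b), using Lemma 2(iv),

$$\mathsf P(S>u)\le k\sqrt{(1-\eta)/r},\qquad K_1p_1(u)\ge k/\sqrt r-o(1).$$

Both cases leave a fixed positive margin, which absorbs the $o(1)$ terms.

Lemma 1(a) now provides a $(K_0,K_1)$-competitive scheme. Letting $\eta\to0$ completes the proof. ∎

**Theorem 2.** *Under Assumptions i)–iv), with $c_0,c_1,c_e>0$, the following hold.*

*(a) For every $0<C<\mathcal B(0)$, $K_0^*(C,1)=K_1^*(C,1)=\infty$.*

*(b) For fixed $1<\lambda<2$, as $C\to0$,*

$$K_1^*(C,\lambda)\sim\frac{k(\lambda)}{2\varphi(0)}\sqrt{\frac{c_e}{2C\log(1/C)}},\qquad k(\lambda)=\begin{cases}[3(\lambda-1)]^{-1/2},&\lambda\le4/3,\\[2pt]\tfrac32(2-\lambda),&\lambda\ge4/3.\end{cases}$$

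*Moreover $K_1^*(C,2)\to\infty$. For fixed $\lambda>2$, $K_1^*(C,\lambda)$ tends to the unique $K>1$ with $K\log\frac K{K-1}=\lambda-1$.*

*(c) For fixed $\lambda>1$, $K_0^*(C,\lambda)\to D^{-1}(\lambda)$ as $C\to0$. As $\varepsilon\to0$,*

$$D^{-1}(1+\varepsilon)\sim2e^{1/2-\gamma_{\rm E}}\,\varepsilon\,e^{1/(2\varepsilon)}.$$

*Proof.* The function $K\log\frac K{K-1}$ decreases continuously and strictly from $\infty$ to $1$. The function $\mathcal E$ of Theorem 1(b) does so from $1$ to $0$. Part (b) follows by inverting Theorem 1(a) and (b) with $K_0=\infty$. Part (c) follows by inverting Theorem 1(c) and Lemma 5.

For (a), suppose a scheme has cost at most $C$ on all channels and a finite ratio $K_i$. For $u<\gamma$, apply the best fixed-energy rule with probability $C/\mathcal B(u)$ and abstain otherwise. This shows that $p_i(u)\le1-C/\mathcal B(u)$, so we may fix $u\in(0,\gamma)$ with $K_ip_i(u)<1/2$.

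Let $h^\circ$ have gains $\sqrt u$ at time $1$ and $\sqrt{\gamma-u}$ at time $t_0+1$, and zero gains elsewhere. By (3), $\mathsf P_i^{h^\circ}(T\le t_0)>0$ if $t_0$ is large.

For $n>t_0$, consider the channel that agrees with $h^\circ$ up to time $n$ and equals $1$ afterwards. It has $N_i\le t_0+1$. Hence $\mathsf P_i^{h^\circ}(T>n)\le K_i(t_0+1)/n$, and the cost incurred on $\{T\le n\}$ is at most $C$. Because $h^\circ$ has finite energy, $\mathsf P_0^{h^\circ}$ and $\mathsf P_1^{h^\circ}$ are equivalent on the data. Letting $n\to\infty$, we see that on $h^\circ$ the scheme stops almost surely under both hypotheses, with cost at most $\mathcal B(\gamma)$.

Its outputs must therefore agree almost surely with the optimum rule at energy $\gamma$ described in Section 2. That rule is unique up to null sets, since ties have probability zero and $c_e>0$. Its estimate is a function of $V(\gamma)$ that is strictly increasing for large values. Given the data up to time $t_0$, however, $V(\gamma)$ is a nondegenerate Gaussian variable. So this estimate cannot already be determined on $\{T\le t_0\}$, a contradiction. ∎

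**Remark 1:** The threshold $2$ disappears in pure detection. If $c_e=0$, then $\Lambda_C(K_0,K_1)\to D(K_0)$ for every fixed $K_1\in(1,\infty)$. The detection part of the lower bound is unchanged. In the construction take $S=1$. Only the delay under $\mathsf H_1$ for $u<C^{-1/2}$ needs a new argument.

Let $G_u(w)=\mathsf P_1(|V(u)|\le wu)$. For $1\le u\le C^{-1/2}$, the Neyman–Pearson lemma with the statistic $|V(u)+\mu_x\kappa|$ gives

$$p_1(u)\ge(1-o(1))\,G_u\big((1-\eta)\sqrt{2\ell/u}\big),$$

while $\mathsf P_1(\tau>u)\le G_u((1+\eta)\sqrt{2\ell/u})$. Since $wG_u'(w)/G_u(w)$ is bounded over $w>0$ and $u\ge1$, the ratio is at most $1+O(\eta)+o(1)$. For $u<1$, use $p_1(u)\ge p_1(1)\to1$.

**Remark 2:** The lower bounds of Theorem 1 use only gains in $\{0,1\}$, and only finitely many coordinates of each channel are prescribed. They therefore persist when the gains are known to be i.i.d. nondegenerate Bernoulli variables and the cost and delay requirements hold only for almost every realization.

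**Remark 3:** Run at level $\lambda C$ with $\lambda>1$ fixed, the YMW scheme has threshold asymptotic to $\gamma/\lambda^2$. At $u=\gamma/(2\lambda^2)$, inequality (3) forces $K_i\ge1/p_i(u)$. The rule in the proof of Lemma 2(i), with $\alpha=1$, gives $p_1(u)=O(C)$. Lemma 2(ii) and monotonicity give $p_0(u)\to0$. The ratio of that scheme is thus at least of order $1/C$ under $\mathsf H_1$ and unbounded under $\mathsf H_0$. By Theorem 1(a), for every $\lambda>2$ a single scheme that uses $\{y_t\}$ keeps both ratios bounded.

**Remark 4:** By (2), the constructed schemes control every tail probability of the delay. Their guarantees therefore hold simultaneously for all nonnegative nondecreasing delay penalties. We have not determined the rate at which $K_1^*(C,2)$ diverges.
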